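# The Price of Feasibility in First-Order Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the oracle cost of staying feasible in smooth equality-constrained nonconvex optimization. The goal is an $\epsilon$-stationary point with constraint violation at most $\delta$, and a feasible method may evaluate the objective only where the violation is at most $\delta$. For unrestricted methods, the costs of stationarity and of high-accuracy feasibility add. We prove that for feasible methods with noiseless oracles they multiply. With exact Jacobians the optimal complexity is $\Theta(\epsilon^{-2}(1+\log\frac{\log(1/\delta)}{\log(1/\epsilon)}))$. With Jacobian–vector products and condition number $\kappa$ it is $\Theta(\kappa\epsilon^{-2}\log(1/\delta))$ for small $\delta$. With sampled constraints, part of the restoration cost can be shared between iterations, and the optimal complexity is $\Theta(\epsilon^{-1}\delta^{-2}\log(1/\epsilon))$ for $\delta\le\epsilon^{3/2}$. At $\delta=\epsilon^2$ this is at least of order $1/\epsilon$ times the unrestricted complexity. The three lower bounds hold for all randomized methods and come from one reduction. One algorithm attains all three.

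## 1 Introduction

This paper concerns the oracle complexity of

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz derivatives and the Jacobian of $c$ has uniformly full row rank.

Shi and Wang [16] recently separated two costs in this problem. Stationarity takes order $\epsilon^{-2}$ oracle calls, and driving the constraint violation down to $\delta$ takes order $\log\log(1/\delta)$ calls. Their two-stage method pays only the sum, because it evaluates the objective at infeasible points and corrects the constraints once, at the end.

Many methods cannot proceed this way. Gradient projection, Riemannian and reduced-space methods restore feasibility before each objective evaluation. Sometimes this is unavoidable, because the objective is meaningful only when the constraints hold [13]. The restoration problems met in one run are close to each other. One may therefore hope that warm starts, extrapolation or subspace recycling make all but the first few cheap.

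We determine how much can be saved. With the other problem parameters fixed, the results are as follows. Here $R\approx\log\frac{\log(1/\delta)}{\log(1/\epsilon)}$, and $\kappa$ is the condition number of the Jacobian.

| Constraint oracle | Unrestricted methods | Objective evaluated only at $\delta$-feasible points |
|---|---|---|
| Exact Jacobians | $\Theta(\epsilon^{-2}+R)$ | $\Theta(\epsilon^{-2}(1+R))$ |
| Products, $\delta\lesssim(\epsilon/\kappa)^3$ | $O(\kappa\epsilon^{-2}\log\frac\kappa\epsilon+\kappa\log\frac1\delta)$ | $\Theta(\kappa\epsilon^{-2}\log\frac1\delta)$ |
| Samples, $\delta\le\epsilon^{3/2}$ | $O(\epsilon^{-4}\log\frac1\epsilon+\delta^{-2})$ | $\Theta(\epsilon^{-1}\delta^{-2}\log\frac1\epsilon)$ |

Without noise, each useful objective gradient costs a full restoration, whatever the method remembers. With noise, the cost is proportional to the distance travelled, which is of order $\epsilon^{-1}$. If exact constraint calls must also be $\delta$-feasible, the complexity becomes $\Theta(\epsilon^{-2}+\epsilon^{-1}\delta^{-1/2})$.

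### 1.1 Related work

**Lower bounds for nonconvex optimization.** Our objective is built from the robust zero-chain and soft projection of Carmon et al. [7]. Our gates adapt the smooth indicators of Arjevani et al. [3]. The closest work is [16], which treats deterministic methods that may query anywhere. Yudin and Gasnikov [18] prove its global feasibility bound for everywhere regular systems and methods of Gauss–Newton type. Liu, Lin and Xu [14] obtain a condition-number factor for affine constraints. None of these bounds restricts where the objective is evaluated.

**Lower bounds for one restoration.** Limits on the order of scalar root-finding include those of Brent, Winograd and Wolfe [6] and Colbrook's proof of the Kung–Traub conjecture [8]. Dereziński, Epperly and Meyer [10] show that one linear system needs $\Omega(\kappa\log(1/\delta))$ products, even with randomization. We need bounds that survive the work done on all earlier restorations.

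**Upper bounds for feasible and infeasible methods.** Feasible methods go back at least to Rosen [15]. Their $O(\epsilon^{-2})$ iteration bound [4] counts an exact retraction as one operation. Landing methods [1, 11] were designed to avoid that operation. Sampled constraints are treated in [9, 17]. We know of no earlier lower bound on the constraint calls needed to keep objective evaluations feasible.

### 1.2 Contributions

(i) **A reduction to successive restorations.** We place an independent equation behind each link of a zero-chain, so that a feasible method must solve these equations one after another (Proposition 3).

(ii) **Tight bounds for three oracles.** Theorems 1–3 give lower bounds for randomized methods and matching upper bounds in the ranges shown above.

(iii) **Analytic and affine constraints.** For deterministic methods, the first two product bounds hold already for entire and for affine constraints, respectively (Theorem 4).

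## 2 Preliminaries

Norms are Euclidean or operator norms, and $\nabla c(x)\in\mathbb R^{m\times n}$ is the Jacobian. From here on, the constants in $O,\Omega,\Theta$ are absolute.

### 2.1 Problem class

**Definition 1.** For positive $G,L_f,L_c,\sigma,\Delta$, let $\mathcal P$ be the class of instances $(f,c,x_0)$, in all dimensions $n\ge m$, such that:

1. $\|\nabla f(x)\|\le G$ for all $x$;
2. $\nabla f$ is $L_f$-Lipschitz and $\nabla c$ is $L_c$-Lipschitz;
3. $\sigma_{\min}(\nabla c(x))\ge\sigma$ for all $x$;
4. $c(x_0)=0$ and $f(x_0)-f^\star\le\Delta$, where $f^\star=\inf\{f(x):c(x)=0\}$.

This is a subclass of the class in [16]. The feasible start isolates the cost of remaining feasible. Define

$$L=L_f+\frac{GL_c}{\sigma},\quad S=\frac{L\Delta}{\epsilon^2},\quad S_f=\frac{L_f\Delta}{\epsilon^2},\quad \eta=\frac{L_c\epsilon}{\sigma L},\quad \bar\delta=\frac{L_c\delta}{\sigma^2},\quad R=\log_2\frac{\log\bar\delta}{\log\eta}.$$

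Throughout, we assume

$$L_f\Delta\le G^2,\qquad S_f\ge S_0,\qquad 0<\bar\delta\le\eta, \tag{2}$$

where $S_0$ is a sufficiently large absolute constant. Then $\eta\le\epsilon/G\le S_0^{-1/2}$ is small. The upper bounds use the first condition only through $\epsilon\le G/2$. If that condition fails, the lower bounds apply with $\Delta$ replaced by $G^2/L_f$, so the rates in $\epsilon$ and $\delta$ are unchanged.

In all proofs we measure $x$ in units of $\sigma/L_c$ and $c$ in units of $\sigma^2/L_c$. Thus

$$\sigma=L_c=1,\qquad L=L_f+G,\qquad \eta=\epsilon/L,\qquad \delta=\bar\delta=\eta^{2^R}.$$

### 2.2 Local oracles and randomized methods

An *objective call* at $x$ returns $f(x)$ and $\nabla f(x)$. A *constraint call* goes to one of three oracles.

- The **exact oracle** returns $c(x)$ and $\nabla c(x)$.
- The **product oracle** receives $(x,p,\lambda)$ and returns $c(x)$, $\nabla c(x)p$ and $\nabla c(x)^\top\lambda$. For this oracle, instances must also satisfy $\|\nabla c\|\le\kappa\sigma$.
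- The **sampling oracle** returns $c(x)+\xi$ and $\nabla c(x)+\Xi$. Given the past, both errors have mean zero, $\mathbb E\,e^{\|\xi\|^2/\nu_0^2}\le e$, and $\mathbb E\,e^{\|\Xi\|_F^2/\nu_1^2}\le e$.

A method chooses each call, and finally an output $\hat x$, as a measurable function of the parameters, the earlier answers and a random seed.

### 2.3 Feasibility requirements and oracle-complexity measures

As in [16], let $\mathcal R_{\rm stat}(x)=\min_\lambda\|\nabla f(x)+\nabla c(x)^\top\lambda\|$, and call $x$ *$\delta$-feasible* if $\|c(x)\|\le\delta$.

**Definition 2.** A run *succeeds* if $\hat x$ is $\delta$-feasible and $\mathcal R_{\rm stat}(\hat x)\le\epsilon$. Let $\mathcal T^{\rm free}$ be the least $N$ such that some method making at most $N$ calls succeeds with probability at least $2/3$ on every instance and every admissible oracle. Define $\mathcal T^{\rm obj}$ in the same way, with success also requiring every objective call to be at a $\delta$-feasible point. Define $\mathcal T^{\rm all}$ by requiring this of every call.

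### 2.4 Chain construction and reduction to successive restorations

**Proposition 1** (Carmon et al. [7]). *For each $T\ge1$ there is a smooth $F:\mathbb R^T\to\mathbb R$ such that:*

*(i) $F(0)-\inf F\le12T$, $\|\nabla F\|\le23\sqrt T$, and $\|\nabla^2F\|=O(1)$.*

*(ii) If $|z_T|<1$, then some $j$ has $|z_j|<1$ and $|\partial_jF(z)|>1$.*

*(iii) If $|z_j|<\frac12$ for all $j\ge k$, then $F(z')=F(z'_1,\dots,z'_k,0,\dots,0)$ for all $z'$ near $z$.*

Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define gates $\chi_1,\dots,\chi_T$ by

$$s_i(z)=\sum_{j\ge i}\Gamma(|z_j|)^2,\qquad s_{T+1}=0,\qquad \chi_i=\Gamma(s_i)-\Gamma(s_{i+1}).$$

They are nonnegative and sum to at most one. Moreover,

$$|z_k|\ge\tfrac12\ \text{ and }\ |z_j|<\tfrac14\ \text{ for all } j>k\quad\Longrightarrow\quad\chi_k(z)=1. \tag{3}$$

**Lemma 1.** *For $a\in[-1,1]^T$, the function $\chi_a=\sum_ia_i\chi_i$ has $\|\nabla\chi_a\|=O(1)$ and $\|\nabla^2\chi_a\|=O(1)$.*

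*Proof.* For $\psi\in\{\Gamma',\Gamma''\}$, put

$$b_j(\psi)=\sum_{i<j}a_i\big(\psi(s_i)-\psi(s_{i+1})\big)+a_j\psi(s_j).$$

The sequence $s_i$ is nonincreasing and $\psi$ has bounded variation. Hence $b_j(\psi)=O(1)$, and $b_j(\psi)=0$ unless $j\in I=\{j:s_j<\frac12\}$. Let $t(z)=\Gamma(|z|)^2$. Then

$$\partial_j\chi_a=t'(z_j)b_j(\Gamma'),\qquad \partial_j\partial_k\chi_a=\mathbf 1_{j=k}\,t''(z_j)b_j(\Gamma')+t'(z_j)t'(z_k)b_{\min(j,k)}(\Gamma'').$$

The last term vanishes unless $j,k\in I$. Since $(t')^2=O(t)$ and $\sum_{j\in I}t(z_j)<\frac12$, both bounds follow. □

Let $C_0$ be a large absolute constant. Choose $r>0$, an integer $T\ge1$, a matrix $A\in\mathbb R^{m\times m}$ and smooth maps $g_1,\dots,g_T:\mathbb R^m\to\mathbb R^m$ with

$$r\ge\frac{C_0\epsilon}{L_f},\quad T\le\frac{\Delta}{C_0\epsilon r},\quad \|\nabla^jg_i\|\le\frac{\min\{r,1\}^{2-j}}{C_0}\ \ (j=0,1,2),\quad \sigma_{\min}(A)\ge1+\sup_{i,y}\|\nabla g_i(y)\|. \tag{4}$$

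Let $U=[v_1\cdots v_T]\in\mathbb R^{d\times T}$ have orthonormal columns, and set

$$D=2300\sqrt T,\quad \varpi(u)=\sqrt{1+\|u\|^2/D^2},\quad \rho(u)=\frac{u}{\varpi(u)},\quad \varphi(u)=F(U^\top\rho(u))+\frac{D^2}{5}\varpi(u).$$

With $x=(u,y)\in\mathbb R^d\times\mathbb R^m$, $x_0=0$ and $z=U^\top\rho(u/r)$, the hard instance is

$$f(x)=4\epsilon r\,\varphi(u/r),\qquad c(x)=Ay+\sum_{i=1}^T\chi_i(z)\,g_i(y). \tag{5}$$

**Proposition 2.** *The instance (5) belongs to $\mathcal P$ and has $\|\nabla_uc\|\le1$. If $|z_T|<1$, then $\mathcal R_{\rm stat}(x)>\epsilon$.*

*Proof.* We have $\|\rho\|\le D$, $\|\nabla\rho\|\le1$, $\|\nabla^2\rho\|=O(1/D)$ and $\|\nabla F\|\le D/100$. Also

$$\nabla\varphi=\varpi^{-1}(I-\rho\rho^\top/D^2)\,U\nabla F+\rho/5.$$

Thus $\|\nabla^2f\|=O(\epsilon/r)\le L_f$, and the objective gap is at most $48\epsilon rT\le\Delta$. By (2) and (4), $T\le G^2/(C_0\epsilon)^2$, so $\|\nabla f\|\le\epsilon D\le G$.

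For a unit vector $\lambda$, Lemma 1 and (4) bound the $uu$, $uy$ and $yy$ blocks of $\nabla^2(\lambda^\top c)$ by $O(1/C_0)$. They also give $\|\nabla_uc\|=O(1/C_0)$. Since $\nabla_yc=A+\sum_i\chi_i\nabla g_i$, we have $\sigma_{\min}(\nabla_yc)\ge1$. This proves membership in $\mathcal P$.

Next we bound $\|\nabla\varphi(u)\|$ from below when $|\langle v_T,\rho(u)\rangle|<1$. If $\|u\|\ge D/10$, then

$$\|\nabla\varphi\|\ge\frac{\|u\|/5-D/100}{\varpi}\ge\frac{\|\rho\|}{10}>\frac12.$$

Otherwise, the index $j$ from Proposition 1(ii) gives $|\langle v_j,\nabla\varphi\rangle|\ge0.999/1.01-\frac15>\frac12$. Hence $\|\nabla f\|>2\epsilon$ whenever $|z_T|<1$.

Finally, $\|(\nabla_yc)^{-1}\nabla_uc\|\le1$. Pairing $\nabla f$ with the tangent vector $(\nabla_uf,-(\nabla_yc)^{-1}\nabla_uc\,\nabla_uf)$ gives $\mathcal R_{\rm stat}\ge\|\nabla f\|/\sqrt2>\epsilon$. □

When (5) is accessed by sampling, we use the following oracle. It answers each call exactly after replacing every $g_i$ by $g_i+\nu_0\zeta_i/2$, with fresh independent standard normal $\zeta_i$. Section 5 checks that it is admissible for the parameters used there.

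Let $P_k$ be the instance obtained from (5) by replacing $z_j$ with $0$ for all $j>k$. It depends only on $A$, $v_1,\dots,v_k$ and $g_1,\dots,g_k$. Append the method's output as one last objective call, and define its *ideal run* as follows.

- The run starts in stage $1$. In stage $k$, calls are answered from $P_k$, with one exception.
- If $k\le T$, an objective call with $|z_k|\ge\frac12$ *closes* stage $k$. It is answered from $P_{k+1}$, and stage $k+1$ begins.

Stage $k$ is *solved* if it is closed at a point with $\|Ay+g_k(y)\|\le\delta$. Nothing before stage $k$ depends on $g_k$.

**Proposition 3.** *Let $(A,g_1,\dots,g_T)$ be random. Suppose that (4) and the oracle's assumptions hold with probability at least $0.99$. Let $U$ be independent and uniformly distributed, with $d$ sufficiently large in terms of $N$ and $T$.*

*(i) If $\mathcal T^{\rm free}\le N$, then $N\ge T-1$.*

*(ii) Suppose a method shows $\mathcal T^{\rm obj}\le N$, and put $\bar N=\lfloor2N/T\rfloor$. Let $\mathcal E_k$ be the event that its ideal run solves stages $1,\dots,k$ and makes at most $\bar N$ constraint calls in stage $k$. Then*

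$$\sum_{k=1}^T\mathbb P(\mathcal E_k)\ge0.3\,T. \tag{6}$$

*Proof.* Consider a call in stage $k$ of the ideal run. Given the history and $v_1,\dots,v_k$, each $v_j$ with $j>k$ is uniform on the unit sphere of $\{v_1,\dots,v_k\}^\perp$. Since $\|\rho\|\le D$, we get $\mathbb Ez_j^2\le D^2/(d-T)$. Except with probability $16(N+1)TD^2/(d-T)\le0.06$, every call therefore has $|z_j|<\frac14$ for all $j$ beyond its stage.

On this event the real and ideal runs coincide, by Proposition 1(iii) and the definition of the gates. So with probability at least $0.99\cdot\frac23-0.06=0.6$, the runs coincide and succeed. By Proposition 2 the output then has $|z_T|\ge1$, so all $T$ stages are closed. This proves (i).

By (3), $c(x)=Ay+g_k(y)$ at the call closing stage $k$. In case (ii), all stages are therefore solved. At least half of them contain at most $\bar N$ constraint calls, which gives (6). □

Except in Section 5, we take $r=C_0\epsilon/L_f\ge2\eta$ and $T=\lfloor S_f/C_0^2\rfloor$.

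## 3 Lower bounds for exact Jacobians

Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and has compact support in $(-\frac12,\frac12)$.

### 3.1 Lower bound I: Feasible objective calls

The equation placed in each stage is a randomized counterpart of the nested intervals in [16, Lemma 2].

**Lemma 2.** *For the exact oracle, $\mathcal T^{\rm free}=\Omega(S+R)$ and $\mathcal T^{\rm obj}=\Omega(S+S_fR)$. One constraint suffices.*

*Proof.* Proposition 3(i), with $A=1$ and $g_i=0$, gives $\Omega(S_f)$. For the rest of $S$ we use the construction of [16, Section 4]. Let $f=Gy$ and $c=y-\psi(u)/G$, where $\psi(0)=0$, $\inf\psi\ge-\Delta$ and $\nabla\psi$ is $G$-Lipschitz. Then

$$\mathcal R_{\rm stat}=\|\nabla\psi\|\big(1+\|\nabla\psi\|^2/G^2\big)^{-1/2},$$

so success requires $\|\nabla\psi\|\le2\epsilon$. Randomized methods need $\Omega(G\Delta/\epsilon^2)$ queries to reach such a point with probability above $\frac12$ [7, Theorem 2]. Thus $\mathcal T^{\rm free}=\Omega(S)$, and we may assume $R\ge2$.

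Let $b$ be a large absolute constant, $Q=\lfloor R\rfloor-1$, $w_0=\eta$ and $w_{j+1}=w_j^2/b$. Since $\eta\le1/b$, we have $w_Q\ge b\eta^{2^{Q+1}}>2\delta$. For independent uniform signs $\alpha_1,\dots,\alpha_Q$, put

$$y_j=\sum_{i\le j}\alpha_iw_i,\qquad I_j=\Big(y_j-\frac{w_j}2,\,y_j+\frac{w_j}2\Big),\qquad g(y)=-2\sum_{j=1}^Q\alpha_jw_j\,\beta\Big(\frac{y-y_{j-1}}{w_{j-1}}\Big).$$

The $j$th bump is supported in $I_{j-1}$ and equals one on $I_j$. The derivatives of the bumps therefore have disjoint supports, and $|g^{(j)}|=O(\eta^{2-j}/b)$ for $j=0,1,2$. Hence (4) holds with $A=2$ and independent copies $g_1,\dots,g_T$ of $g$.

The function $2y+g(y)$ has slope at least one and vanishes at $y_Q$. Every point with $|2y+g(y)|\le\delta$ therefore lies in $I_Q$.

If $y\notin I_j$, then $\alpha_1,\dots,\alpha_j$ determine $g$ near $y$. To answer a query at $y$, reveal further signs in order until $y\notin I_j$ or $j=Q$, where $j$ is the number revealed. The two candidates for the next interval are disjoint, so each new sign ends this process with probability at least $\frac12$. A query thus reveals at most two new signs in expectation.

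Counting the closing call as a query, a solved stage reveals all $Q$ signs. Markov's inequality gives $\mathbb P(\mathcal E_k)\le2(\bar N+1)/Q$. By (6), $2N+T\ge0.15\,QT$. Together with $N\ge T-1$, this yields $\mathcal T^{\rm obj}=\Omega(S_fR)$.

For an unrestricted method, reveal everything except $g_T$. A successful output has $\chi_T=1$, so it solves the last equation. The same count gives $\frac23\le2(N+1)/Q$, and hence $\mathcal T^{\rm free}=\Omega(S+R)$. □

### 3.2 Lower bound II: All calls feasible

**Lemma 3.** *For the exact oracle, $\mathcal T^{\rm all}=\Omega\big(S+\frac\Delta\epsilon\sqrt{L_c/\delta}\big)$.*

*Proof.* The first term follows from Lemma 2. For the second, take $x=(u,y)\in\mathbb R^2$ and let $f$ depend only on $u$. Let $f'=-2\epsilon$ for $u\le\Delta/(4\epsilon)$, after which $f'$ rises to zero with slope $L_f$ and stays there. Set

$$c(u,y)=y-\sum_{i\ge1}\theta_i\,\beta\Big(\frac{u-iw}{2w}\Big),\qquad w=C\sqrt\delta,$$

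with $\theta_i$ independent and uniform on $[-10\delta,10\delta]$. For a large absolute $C$, this instance is in $\mathcal P$ and $|\partial_uc|\le1$. Success therefore requires $u>\Delta/(4\epsilon)$.

Suppose $2w(N+1)\le\Delta/(4\epsilon)$. In a successful run, some call or the output then has a value of $u$ exceeding $0$ and all earlier values by more than $2w$. At the first such point, the nearest bump equals one and its coefficient has not affected any answer. The point is $\delta$-feasible with probability at most $\frac1{10}$, so the success probability is below $\frac23$. □

### 3.3 Tightness

Let $h=\eta/256$, $\gamma=\epsilon/(80G)$ and $q=\lfloor L/L_f\rfloor$. The algorithm uses three subroutines, which we later implement for each oracle.

- $\mathrm{Tangent}(x,g)$, for $\|g\|\le G$, returns $t$ with $\operatorname{dist}(g-t,\operatorname{Range}\nabla c(x)^\top)\le\epsilon/8$. If $\|t\|>\epsilon/2$, then also $\|\nabla c(x)t\|\le\gamma\|t\|$ and $\langle g,t\rangle\ge\frac38\epsilon\|t\|$.
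- $\mathrm{Normal}(x,\hat c)$ returns $p$ with $\|p\|\le2\|\hat c\|$ and $\|\hat c+\nabla c(x)p\|\le\|\hat c\|/8$.
- $\mathrm{Restore}(x)$, for $\|c(x)\|\le2h$, returns a $\delta$-feasible point within $9h$ of $x$.

Suppose $\|c(x)\|\le s\le2h$ and $\|\hat c-c(x)\|\le s/8$. Then $p=\mathrm{Normal}(x,\hat c)$ satisfies

$$\|p\|\le\tfrac94s,\qquad \|c(x+p)\|\le\tfrac18s+\tfrac9{64}s+\tfrac{81}{32}s^2\le\tfrac12s. \tag{7}$$

One way to implement Restore is thus to apply (7) with $s=2h,h,h/2,\dots$ while $s>\delta$.

**Algorithm 1** (Descent with periodic restoration). For $k=0,1,\dots$:

1. If $q$ divides $k$, set $g=\nabla f(\mathrm{Restore}(x_k))$.
2. Obtain $\hat c$ with $\|\hat c-c(x_k)\|\le h/16$.
3. If $\|\hat c\|>h$, set $x_{k+1}=x_k+\mathrm{Normal}(x_k,\hat c)$.
4. Otherwise let $t=\mathrm{Tangent}(x_k,g)$. If $\|t\|\le\epsilon/2$, return $\mathrm{Restore}(x_k)$. If not, set $x_{k+1}=x_k-ht/\|t\|$.

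The *unrestricted variant* uses $g=\nabla f(x_k)$ in step 1, and so restores only once.

**Lemma 4.** *Both variants succeed after at most $K=8\Delta/(\epsilon h)=O(S)$ steps, each of length at most $5h$. They make $O(S_f)$ objective calls and restorations.*

*Proof.* We show by induction that $\|c(x_k)\|\le2h$. In step 3, $s=\|c(x_k)\|\ge\frac{15}{16}h$, so (7) applies. In step 4, $\|c(x_k)\|\le\frac{17}{16}h$, and the violation grows by at most $\gamma h+h^2/2$. This proves the claim and the bound on step lengths. It follows that $\|g-\nabla f(x_k)\|\le9qhL_f\le\epsilon/8$.

Let $\Phi=f+5G\|c\|$. Step 3 changes $\Phi$ by at most $\frac94Gs-\frac52Gs\le-\epsilon h/8$. Step 4 changes it by at most

$$-\tfrac38\epsilon h+\tfrac18\epsilon h+5G\gamma h+\tfrac12(L_f+5G)h^2\le-\epsilon h/8.$$

The Newton step $-\nabla c(x)^\dagger c(x)$ has length at most $\|c(x)\|$ and leaves a violation of at most $\|c(x)\|^2/2$. Iterating it gives a feasible point within $2\|c(x_k)\|$ of $x_k$. Hence $\Phi(x_k)\ge f^\star$, and there are at most $K$ steps. The numbers of objective calls and of restorations are each at most $K/q+2=O(S_f)$.

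At termination $\mathcal R_{\rm stat}(x_k)\le\frac34\epsilon$, and the minimizing multiplier has norm at most $G$. The output therefore has residual at most $\frac34\epsilon+9hL\le\epsilon$. □

**Theorem 1.** *Under (2), the exact oracle has*

$$\mathcal T^{\rm free}=\Theta(S+R),\qquad \mathcal T^{\rm obj}=\Theta(S+S_fR),\qquad \mathcal T^{\rm all}=\Theta\Big(S+\frac\Delta\epsilon\sqrt{\frac{L_c}\delta}\Big).$$

*Proof.* Lemmas 2 and 3 give the lower bounds. For the first two upper bounds, let Tangent project onto $\ker\nabla c(x)$ and let Normal return the Newton step. Let Restore take $\lceil R\rceil$ Newton steps, and apply Lemma 4.

For the third, put $h'=\min\{\eta/2,\sqrt\delta\}$ and let $t_k$ be the projection of $\nabla f(x_k)$ onto $\ker\nabla c(x_k)$. While $\|t_k\|>\epsilon$, set

$$x_{k+1}=x_k-\nabla c(x_k)^\dagger c(x_k)-h't_k/\|t_k\|.$$

By induction, $\|x_{k+1}-x_k\|^2\le2h'^2$ and $\|c(x_k)\|\le h'^2\le\delta$. Each step changes $f$ by at most $Lh'^2-\epsilon h'\le-\epsilon h'/2$. Since $f(x_k)\ge f^\star-2Gh'^2\ge f^\star-\epsilon h'$, there are at most $2\Delta/(\epsilon h')+2$ steps. □

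**Remark 1.** When $S$, $S_f$ and $R$ have the same order, $\mathcal T^{\rm obj}$ has the order of $(\mathcal T^{\rm free})^2$. By Theorem 1, this is the largest possible gap.

## 4 Lower bound for Jacobian–vector products

Here all stages share one random matrix, so a method may reuse every earlier product. We show that each product still removes only an $O(1/\kappa)$ fraction of the unexplored part of the current solution. Conditioning on explored directions in this way follows [5].

**Theorem 2.** *Assume (2), $\kappa\ge24$ and $\bar\delta\le(\eta/\kappa)^3$. For the product oracle,*

$$\Omega\Big(S_f\kappa\log\frac1{\bar\delta}\Big)\le\mathcal T^{\rm obj}\le O\Big(S_f\kappa\log\frac1{\bar\delta}+S\kappa\log\frac\kappa\eta\Big),\qquad \mathcal T^{\rm free}=O\Big(\kappa\log\frac1{\bar\delta}+S\kappa\log\frac\kappa\eta\Big).$$

*Proof. Lower bound.* Let $W\in\mathbb R^{m\times m}$ be skew-symmetric, with independent $\mathcal N(0,1/m)$ entries above the diagonal. Put $\mu=\kappa/6$ and $A=I+\mu W$. Let the $g_k$ be independent constant vectors, uniform on the sphere of radius $a=\eta^2/C_0$.

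Fix $N$ and let $m\to\infty$. The matrix $iW$ is a Hermitian Wigner matrix. Its norm tends to $2$, and its spectral distribution tends to the semicircle law $\varrho$ on $[-2,2]$. Since $\sigma_{\min}(A)\ge1$, condition (4) holds, and $\|\nabla c\|\le\|A\|+1\le\kappa$ with probability tending to one.

Each constraint call of the ideal run can be answered from three products with $W$. At each closing call, also multiply $W$ by its $y$-component. Let $H$ be the span of the vectors multiplied so far, so $\dim H\le3N+T$. In stage $k$, reveal $g_k$ and put $y^\star=-A^{-1}g_k$.

At the start of the stage, $g_k$ is independent of $(W,H)$. The projection of $y^\star$ onto $H$ thus has mean square at most $a^2\dim H/m$. With probability tending to one, $\operatorname{dist}(y^\star,H)\ge a/(2\kappa)$. At the end of a solved stage, $\operatorname{dist}(y^\star,H)\le\delta$.

Consider a product that adds a unit vector $v\perp H$, and let $\Pi$ project onto $H^\perp$. By orthogonal invariance and induction on the products, the compression $W'$ of $W$ to $H^\perp$ is, given the history, again skew-symmetric Gaussian with entry variance $1/m$. Put $M=(I+\mu W')^{-1}$. Projecting $Ay^\star+g_k=0$ gives

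$$\Pi y^\star=Mw\quad\text{for some } w\in Z=\Pi\big(\operatorname{span}(g_k)+AH\big).$$

The space $Z+\operatorname{span}(v)$ is determined by the history and has bounded dimension. The conditional law of $M$ is orthogonally invariant, and $\|M\|\le1$. In any fixed orthonormal basis, the entries of $M-(\operatorname{tr}M/\dim H^\perp)I$ therefore have mean square $O(1/m)$. So the compression of $M$ to $Z+\operatorname{span}(v)$ converges in probability to $\tau I$, where

$$\tau=\int\frac{d\varrho(s)}{1+\mu^2s^2}=\frac2{1+\sqrt{1+4\mu^2}}<\frac6\kappa.$$

Skew-symmetry gives $\|Mw\|^2=\langle w,Mw\rangle$. Uniformly in $w\in Z$, we obtain

$$\|Mw\|^2=(\tau+o(1))\|w\|^2,\qquad \langle v,Mw\rangle^2\le(\tau^2+o(1))\|w\|^2.$$

With probability tending to one, every product therefore multiplies $\operatorname{dist}(y^\star,H)$ by at least $\sqrt{1-6/\kappa}\ge e^{-4/\kappa}$.

By (6), some stage is solved with at most $\bar N$ constraint calls with probability at least $0.3$. Hence

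$$3\bar N+1\ge\frac\kappa4\log\frac a{2\kappa\delta}\ge\frac\kappa{16}\log\frac1\delta.$$

The last step uses $\delta^{3/4}\le(\eta/\kappa)^{9/4}\le a/(2\kappa)$. Since $N\ge\bar NT/2$, the lower bound follows.

*Upper bounds.* Write $J=\nabla c(x)$. The Chebyshev polynomial $\pi$ of degree $j$, scaled to $[1,\kappa^2]$ with $\pi(0)=1$, satisfies $|\pi|\le2e^{-2j/\kappa}$ on that interval.

With $O(\kappa)$ calls we can form $p\in\operatorname{Range}J^\top$ such that $\hat c+Jp=\pi(JJ^\top)\hat c$ has norm at most $\|\hat c\|/8$. Then $\|p\|\le\|Jp\|\le2\|\hat c\|$, so this implements Normal. By (7), Restore costs $O(\kappa\log(1/\delta))$ calls.

Let $t^\star$ be the projection of $g$ onto $\ker J$, and let $e_0=\gamma\epsilon/(2\kappa)$. With $O(\kappa\log(\kappa/\eta))$ calls, $t=\pi(J^\top J)g$ satisfies $\|t-t^\star\|\le e_0$. If $\|t\|>\epsilon/2$, then

$$\|Jt\|\le\kappa e_0\le\gamma\|t\|,\qquad \langle g,t\rangle\ge\|t\|^2-Ge_0-e_0\|t\|\ge\tfrac38\epsilon\|t\|.$$

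This implements Tangent, and Lemma 4 gives both upper bounds. □

## 5 Lower bound for sampled constraints

Restoring from fresh samples at every iteration would cost order $\epsilon^{-2}\delta^{-2}$ calls. Jacobian samples can carry an estimate of $c$ over a distance of order $\nu_0/\nu_1$ for the price of one fresh estimate. The next theorem shows that this saving is optimal. The estimator adapts the path integration with periodic resets that Arjevani et al. [2] used for gradients.

**Theorem 3.** *Assume (2). Fix the class parameters and $\nu_0,\nu_1>0$, and put*

$$V=\frac{\nu_0\nu_1\Delta}{\epsilon\,\delta^2}\log\frac1\epsilon.$$

*There is a constant $C_{\mathcal P}$, depending only on the fixed parameters, such that for all sufficiently small $\epsilon$ the sampling oracle has*

$$\Omega(V)\le\mathcal T^{\rm obj}\le O(V)+C_{\mathcal P}\,\epsilon^{-4}\log\frac1\epsilon,\qquad \mathcal T^{\rm free}\le O\Big(\frac{\nu_0^2}{\delta^2}\Big)+C_{\mathcal P}\,\epsilon^{-4}\log\frac1\epsilon.$$

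*In particular, at $\delta=\epsilon^2$ feasible methods need order $\epsilon^{-5}\log(1/\epsilon)$ calls, while order $\epsilon^{-4}\log(1/\epsilon)$ calls suffice for unrestricted methods.*

*Proof. Lower bound.* Take $m=1$, $A=1$, $r=C_0\nu_0/\nu_1$ and $T=\lfloor\Delta/(C_0\epsilon r)\rfloor$. Let $g_k=\pm2\delta$, with independent uniform signs. Condition (4) holds for small $\epsilon$, since $\delta\le\eta$.

The errors of the oracle from Section 2.4 are Gaussian, and $\mathbb E\xi^2\le\nu_0^2/4$. Averaging Lemma 1 over random signs $a_i$ gives $\sum_i\|\nabla\chi_i\|^2=O(1)$. Thus $\mathbb E\|\Xi\|^2=O(\nu_0^2/r^2)\le\nu_1^2/4$. A centered Gaussian vector with $\mathbb E\|X\|^2\le\nu^2/4$ has $\mathbb E\,e^{\|X\|^2/\nu^2}\le\sqrt2$, so the oracle is admissible.

Let $\mathcal Z_k^\pm$ be the event that stages $1,\dots,k-1$ are solved and that stage $k$ closes, after at most $\bar N$ constraint calls, at a point with $|y\pm2\delta|\le\delta$. Let $\mathbb P_\pm$ be the law of the ideal run given $g_k=\pm2\delta$. These events depend on $g_k$ only through $\bar N$ independent $\mathcal N(g_k,\nu_0^2/4)$ observations. The likelihood ratio of those observations has second moment $e^{64\bar N\delta^2/\nu_0^2}$. By Cauchy–Schwarz,

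$$\mathbb P_\pm(\mathcal Z_k^\pm)^2\le e^{64\bar N\delta^2/\nu_0^2}\,\mathbb P_\mp(\mathcal Z_k^\pm).$$

Averaging over the sign gives $\mathbb P(\mathcal E_k)^2\le e^{64\bar N\delta^2/\nu_0^2}p_k$, where $p_k$ is the probability that $k$ is the first stage closed but not solved. These events are disjoint, so $\sum_kp_k\le1$. By (6),

$$0.09\,T\le\sum_k\mathbb P(\mathcal E_k)^2\le e^{64\bar N\delta^2/\nu_0^2}.$$

Hence $N\ge\bar NT/2=\Omega(T\nu_0^2\delta^{-2}\log T)=\Omega(V)$.

*Upper bounds.* We use the following inequality [12]. Let $X_1,\dots,X_j$ be martingale differences in a Euclidean space with $\mathbb E[e^{\|X_i\|^2/\nu^2}\mid\text{past}]\le e$. For an absolute $C$ and all $\Lambda\ge1$,

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>C\nu\sqrt{j\Lambda}\Big)\le e^{-\Lambda}. \tag{8}$$

Put $\Lambda=\log(20(K+1))$. We abort the method if it exceeds $K$ steps or violates a length bound from Section 3.3. This happens only after an estimate fails.

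*Directions.* At the start of iteration $k$, average $O((\nu_0^2/h^2+\nu_1^2/\gamma^2)\Lambda)$ samples at $x_k$. This gives $\hat c$ for step 2 and a matrix $\hat J$ with $\|\hat J-\nabla c(x_k)\|\le\gamma$. The total cost is at most $C_{\mathcal P}\epsilon^{-4}\log(1/\epsilon)$.

Projection onto $\ker\hat J$ implements Tangent, because $g-t=\hat J^\top\lambda$ with $\|\lambda\|\le2G$. The step $-\hat J^\dagger\hat c$ implements Normal at every point within $9h$ of $x_k$, because $\gamma+9h\le\frac1{16}$. It remains to supply the estimates of accuracy $s/8$ needed in (7).

*Unrestricted variant.* At level $s$, average $\lceil C_1\nu_0^2/(\delta s)\rceil$ constraint values, where $C_1$ is a large absolute constant. By (8), the error exceeds $s/8$ with probability at most $e^{-4s/\delta}$. The single restoration costs $O(\nu_0^2/\delta^2)$ calls. The total failure probability is at most $2(K+1)e^{-\Lambda}+2e^{-4}<\frac13$.

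*Feasible variant.* For a segment from $x$ to $x'$ of length $\ell$, let $\mathcal I(x,x';j)$ be the average of $j$ sampled Jacobians at equally spaced points, applied to $x'-x$. It estimates $c(x')-c(x)$ with bias at most $\ell^2/j$. Its noise is a sum of $j$ martingale differences with parameter $\nu_1\ell/j$. Put

$$M=\Big\lceil\frac{\nu_0}{\nu_1h}\Big\rceil\le\frac{2\nu_0}{\nu_1h},\qquad B=\Big\lceil\frac{C_1h\nu_0\nu_1\Lambda}{\delta^2}\Big\rceil.$$

Maintain estimates $e_k$ of $c(x_k)$, starting from $e_0=0$. For $k\ge1$ divisible by $M$, let $e_k$ be the average of $MB$ sampled values. Otherwise let $e_k=e_{k-1}+\mathcal I(x_{k-1},x_k;B)$. By (8), except with probability $2e^{-\Lambda}$,

$$\|e_k-c(x_k)\|\le C\nu_0\sqrt{\frac\Lambda{MB}}+5Ch\nu_1\sqrt{\frac{M\Lambda}B}+\frac{25Mh^2}B\le\frac\delta{16}.$$

Here the first two terms are $O(\delta/\sqrt{C_1})$ and the last is $O(\delta^2/\nu_1^2)$.

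At level $s$ of a restoration started from $x_k$, estimate $c$ at the current point $x$ by $e_k+\mathcal I(x_k,x;\lceil B\delta/s\rceil)$. Except with probability $e^{-\Lambda s/\delta}$, the additional error is at most

$$9Ch\nu_1\frac s\delta\sqrt{\frac\Lambda B}+\frac{81h^2s}{B\delta}\le\frac s{16}.$$

The total error is at most $s/8$, as required.

A restoration uses $O(B)$ calls and fails with probability at most $2e^{-\Lambda}$. Tracking and all restorations together cost $O((K+1)B)=O(S+V)$ calls. The total failure probability is at most $6(K+1)e^{-\Lambda}<\frac13$. □

## 6 Lower bounds for analytic and affine constraints

The instance (5) uses cutoff functions, which prevent extrapolation. For deterministic methods, the product bounds do not depend on this feature. Inserting a linear subchain between the links of a nonconvex chain, as in part (ii), follows [14].

**Theorem 4.** *Consider deterministic methods whose objective calls are all $\delta$-feasible.*

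*(i) Under (2), the exact oracle requires $\Omega(S_fR)$ calls even when $c$ is entire and its derivatives of each order have dimension-independent bounds.*

*(ii) Under the assumptions of Theorem 2, the product oracle requires $\Omega(S_f\kappa\log(1/\bar\delta))$ calls even when $c$ is affine.*

*Proof.* Keep the objective in (5). Take orthonormal vectors $e_{k,j}\in\mathbb R^m$ for $k\le T$ and $1\le j\le Q$, and write $y_{k,j}=\langle e_{k,j},y\rangle$.

For (i), let $Q=\max\{0,\lfloor R\rfloor-1\}$, $y_{k,0}=\langle v_k,u\rangle$ and $\phi(s)=1-e^{-s^2/2}$. Set

$$c(u,y)=2y-\sum_{k,j}\phi(y_{k,j-1})\,e_{k,j}.$$

Since $|\phi'|,|\phi''|\le1$, the Jacobian is $1$-Lipschitz and $\|\nabla_uc\|\le1$. The zero $y^\star(u)$ of $c(u,\cdot)$ satisfies $y^\star_{k,j}=\phi(y^\star_{k,j-1})/2$. The function $\phi$ increases with $|s|$, and $\phi(s)\ge s^2/4$ for $|s|\le1$. So $|\langle v_k,u\rangle|\ge\eta$ implies $|y^\star_{k,Q}|\ge8(\eta/8)^{2^Q}>\delta$ when $Q\ge1$.

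For (ii), let $\mu=\kappa/5$ and $Q=\lfloor\mu\log(1/\delta)\rfloor$. Define $\omega\in(0,1)$ by $\mu(\omega^{-1}-\omega)=1$, so that $\omega\ge e^{-1/(2\mu)}$. With $y_{k,0}=\langle v_k,u\rangle/\sqrt\mu$ and $y_{k,Q+1}=\omega y_{k,Q}$, set

$$c(u,y)=y+\mu\sum_{k,j}(y_{k,j+1}-y_{k,j-1})\,e_{k,j}.$$

Then $\|\nabla c\|\le1+3\mu+\sqrt\mu\le\kappa$, and $y^\star_{k,j}=\omega^jy_{k,0}$. Since $\omega^2/(1-\omega^2)\le\mu$, we have $\|y^\star(u)\|\le\|u\|$. Also, $|\langle v_k,u\rangle|\ge\eta$ implies $|y^\star_{k,Q}|\ge\eta\sqrt{\delta/\kappa}>\delta$.

In both cases the symmetric part of $\nabla_yc$ is at least $I$. Hence the instance is in $\mathcal P$, and $\|y-y^\star(u)\|\le\|c(u,y)\|$. Moreover $\|(\nabla_yc)^{-1}\nabla_uc\|\le1$, so success requires $|z_T|\ge1$, as in Proposition 2.

Define stages as before and fix the vectors during the run. Fix $v_1$ at the start, and $v_{k+1}$ when stage $k$ closes. Fix $e_{k,j}$ at the $j$th constraint call of stage $k$, and all remaining vectors at the end. Choose each one orthogonal to those already fixed and to the corresponding components of all vectors submitted so far, including the current call. This is possible for large $d$ and $m$.

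Every answer then involves only vectors already fixed. For the objective this follows from Proposition 1(iii). For the constraints it follows from $\phi(0)=\phi'(0)=0$ in case (i), and from tridiagonality in case (ii).

A call closing stage $k$ has $|\langle v_k,u\rangle|\ge r/2\ge\eta$. If that stage had fewer than $Q$ constraint calls, stop and complete the instance. The closing point then has $y_{k,Q}=0$ and $|y^\star_{k,Q}|>\delta$, so it is not $\delta$-feasible. A successful method thus closes $T$ stages, each after at least $Q$ constraint calls. This gives $N\ge T(Q+1)-1$, which proves both claims. □

## 7 Conclusion

The additive cost of feasibility and stationarity relies on evaluating the objective at infeasible points. Without that freedom, a method with a noiseless oracle needs order $L_f\Delta/\epsilon^2$ full restorations, and reusing earlier work saves at most a constant factor. With sampled constraints the cost is proportional to the path length $\Delta/\epsilon$, which still gives a polynomial separation.

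Several questions remain open. We do not claim that the $\delta$-independent terms in Theorems 2 and 3 are optimal, and Theorem 4 covers only deterministic methods. The reduction also uses large dimension, so the price of feasibility for analytic constraints in fixed dimension is not determined here.
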